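\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\BBB}{\mathcal B}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{A Private Approximation Scheme for Stable Clustering\\ with Near-Optimal Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit differentially private clustering of $\phi$-separated instances. Shechner, Sheffet and Stemmer obtained multiplicative error $1+O(\phi^2)$ for $k$-means when $\phi$ is sufficiently small. We obtain multiplicative error $1+\alpha$ in polynomial time, for every fixed $\alpha>0$ and every fixed $\phi<1$, for both $k$-means and $k$-median. The additive error is $\tilde O(k\sqrt d/\eps)$, whose dependence on $k$ and $d$ is optimal up to logarithmic factors. On inputs that are not separated, the same algorithm keeps this additive error and has multiplicative error $4+\alpha$ for $k$-means and $1.72$ for $k$-median. Earlier efficient algorithms for arbitrary inputs had either a large constant ratio or an additive term that is a high power of $k$. The two main ingredients are a structural lemma about a single multi-swap after a Lloyd step, and a private solver for the clustering linear program.
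\end{abstract}

\section{Introduction}
A differentially private~\cite{DMNS} clustering algorithm incurs two kinds of error. The multiplicative error is forced by computational hardness, and the additive error is forced by privacy. Without privacy, the first kind essentially disappears on stable inputs, which admit a polynomial time approximation scheme (PTAS)~\cite{ABS}. Shechner's thesis~\cite{She}, based on joint work with Sheffet and Stemmer~\cite{SSS}, showed that stability also helps private algorithms, and asked for a private PTAS. We construct one whose additive error is, up to logarithmic factors, no larger than what privacy already forces on constant-factor approximations.

\subsection{Our Setting}
A database $X$ is a multiset of at most $n$ points in the ball $\BBB(0,\Lambda)\subseteq\R^d$, where $n$ and $\Lambda$ are public. In the introduction $\Lambda=1$. Fix $p=2$ ($k$-means) or $p=1$ ($k$-median). The cost of a set of centers $C$ is
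$$\cost_X(C)=\sum_{x\in X}\min_{c\in C}\|x-c\|^p,$$
and $\opt_k(X)$ is the least cost of $k$ centers.

\begin{definition}[\cite{ORSS}]
$X$ is \emph{$\phi$-separated} if $\opt_k(X)\le\phi^p\cdot\opt_{k-1}(X)$.
\end{definition}

\begin{definition}[\cite{DMNS}]
An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(X)\in E]\le e^\eps\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all $X,X'$ that differ by adding or removing one point.\footnote{Replacing a point is a removal followed by an addition, so our results hold for that notion too, after rescaling $\eps$ and $\delta$ by constants.}
\end{definition}

The main theorem of~\cite{She,SSS} takes a private algorithm with multiplicative error $v$ and reduces this error to $1+O(\phi^2)$, provided that $\phi^2=O(1/v)$. With the later algorithm of~\cite{CNX} as its subroutine, the additive error is $\tilde O(k\sqrt d/\eps)$. Peter, Tsfadia and Ullman~\cite[Theorem~1.16]{PTU} proved that additive error $\tilde\Omega(k\sqrt d)$ is necessary for every constant ratio (for $\eps=1$, $\delta\ll1/(nk)$ and $d\gg\log k$), and point out that their hard instances are well separated. The multiplicative guarantee is less satisfactory. It applies only to very small $\phi$, and for a given input it cannot be made closer to $1$.

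Ghazi, Kumar and Manurangsi~\cite{GKM} convert any non-private $w^*$-approximation into a private $(w^*+\alpha)$-approximation. Running the scheme of~\cite{ABS} inside their reduction is a natural route to a private PTAS. However, the reduction has an additive term $k^{O_\alpha(1)}$, where the exponent is of order $\alpha^{-2}\log(1/\alpha)$ (see~\cite[Table~1]{DHS}).

\begin{question}
Can an efficient private algorithm achieve multiplicative error $1+\alpha$ and additive error $\tilde O(k\sqrt d/\eps)$ simultaneously on separated instances?
\end{question}

\subsection{Our Contribution and Organization}
The answer is positive, even under the weakest constant separation. The $\tilde O$ notation hides logarithmic factors and factors polynomial in $1/\alpha$ and $1/(1-\phi)$.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]\label{thm:intro1}
For all constants $\alpha>0$ and $\phi<1$ there is a polynomial time $(\eps,\delta)$-differentially private algorithm for $k$-means, and one for $k$-median, that on every $\phi$-separated $X$ returns w.h.p.\ $k$ centers $C$ with
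$$\cost_X(C)\le(1+\alpha)\cdot\opt_k(X)+\tilde O(k\sqrt d/\eps).$$
\end{theorem}

For $k$-means, the factor $1+\alpha$ cannot be replaced by $1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Claim~\ref{clm:hard}). The same algorithm also improves the known guarantees for inputs that are not stable. It inherits the ratio of any non-private algorithm that is analyzed against the standard linear program (LP), even one that opens $O(1)$ extra centers. The rounding algorithms of~\cite{By1,By2} then give the following.

\begin{theorem}[informal version of Corollary~\ref{cor:worst}]
On every input, the algorithm of Theorem~\ref{thm:intro1} has additive error $\tilde O(k\sqrt d/\eps)$, with multiplicative error $4+\alpha$ for $k$-means and $1.72$ for $k$-median.
\end{theorem}

\begin{table}[htbp]
\centering\small
\caption{Polynomial time private $k$-means. Logarithms and the dependence on $\eps$ are omitted, and $w^*$ is the best non-private ratio.}
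\smallskip
\begin{tabular}{|l|c|c|c|}\hline
\bf Reference&\bf Inputs&\bf Multiplicative error&\bf Additive error\\\hline\hline
\cite{She,SSS}&small $\phi$&$1+O(\phi^2)$&$k^{1.01}d^{0.51}+k^{1.5}$\\\hline
\cite{She,SSS} with \cite{CNX}&small $\phi$&$1+O(\phi^2)$&$k\sqrt d$\\\hline
This work&any fixed $\phi<1$&$1+\alpha$&$k\sqrt d$\\\hline\hline
\cite{CNX,DHS}&all&$O(1)$&$k\sqrt d$\\\hline
\cite{GKM,DHS}&all&$w^*+\alpha$&$k\sqrt d+k^{O_\alpha(1)}$\\\hline
This work&all&$4+\alpha$&$k\sqrt d$\\\hline
\end{tabular}
\end{table}

The construction repeatedly improves a public solution $B$. Section~\ref{sec:swap} proves a dichotomy. Either a Lloyd step from $B$ followed by one swap of $O(1)$ centers is nearly optimal, or a prescribed constant number of optimal centers can be deleted almost for free. In the first case, one application of the exponential mechanism finds the swap. The second case cannot occur for a separated input once $B$ is a constant-factor approximation. When it does occur, there is room to round a fractional solution.

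Section~\ref{sec:lp} computes that fractional solution privately. The difficulty is that the constraints of the LP must hold exactly: a point that is only $99\%$ served nearby may pay a constant fraction of the diameter. We therefore solve the LP exactly on synthetic data, and correct the synthetic data until the certificate of optimality is approximately valid for the real data. Section~\ref{sec:metric} combines the two cases in finite metrics, and Section~\ref{sec:euclid} moves to $\R^d$.

\section{Related Literature}
\subsection{Prior work on private clustering}
Private clustering of separated instances began with~\cite{NRS,WWS,HL}, where the error is measured in Wasserstein distance. Cost guarantees appeared in~\cite{SSS}, and Cohen et al.~\cite{CKMST} obtained similar guarantees with a more practical algorithm. For arbitrary Euclidean inputs, Kaplan and Stemmer~\cite{KS} achieved a constant ratio, and the additive error was then reduced in~\cite{JNN,CNX,DHS}. Besides the reduction above, \cite{GKM} gives ratio $1+\alpha$ with additive error $\tilde O((k\sqrt d+k^2)/\eps)$, in time exponential in $k$. In finite metrics, Gupta et al.~\cite{GLMRT} obtained ratio $6$ for $k$-median with additive error quadratic in $k$, and~\cite{JNN,GKKMS} obtained constant ratios with error nearly linear in $k$. Our Section~\ref{sec:euclid} follows the outline of~\cite{GKM} (project, discretize, lift), with the exponential grids of~\cite{HM}.

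\subsection{Prior work on non-private clustering}
The PTAS for all $\phi<1$ is due to Awasthi, Blum and Sheffet~\cite{ABS}, who use the fact that only $O(1)$ clusters are expensive. Cohen-Addad and Schwiegelshohn~\cite{CS} show that a local optimum captures all but a few clusters of a stable instance. Lemma~\ref{lem:swap} is in the same spirit, but it replaces local optimality by a single Lloyd step, the operation used in~\cite{SSS}. Removing a surplus of centers goes back to Li and Svensson~\cite{LS}, and doing so through an algorithm for stable instances appears in~\cite{CGLSS,Spec}. Recent worst-case ratios include $3+\ln2+\alpha$ for Euclidean $k$-means~\cite{Spec}, $1.71955$ for Euclidean $k$-median~\cite{By2}, and $1+2/e+\alpha$ for metric $k$-median~\cite{OAI}.

\subsection{Other related work}
Our LP solver is a form of private multiplicative weights~\cite{HR,HLM}. Using optimality conditions as queries appears in Ullman~\cite{Ull}, and relative-error updates appear in~\cite{PREM}. Charging a point only for the selections that involve it is due to~\cite{GLMRT}, and we use the one-sided version of this argument from~\cite{GKKMS}. Private solvers for general positive LPs~\cite{ENNV} satisfy the constraints only approximately, which is not enough here.

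\section{Preliminaries}
Throughout, $n\ge\max\{k,3\}$, $\eps\le1$, $\beta\le1/2$, and $\theta\in(0,1/4]$ is an accuracy parameter. We write $(z)_+=\max\{z,0\}$ and $\mathcal R=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. Solutions are $k$-tuples, possibly with repetitions, and ties between nearest centers are broken by index. As usual, we ignore the precision needed to represent distances and to sample noise.

\subsection{Clustering in finite metrics}
In Sections~\ref{sec:swap}--\ref{sec:metric}, both data points and centers come from a public metric space $(U,\dist)$ with $N$ points and diameter at most $1$. Costs, optima and separation are defined with respect to $U$. For an integer $\kappa\ge1$ let $P_\kappa=\{y\in\R_{\ge0}^U:\sum_uy_u=\kappa\}$. For $y\in P_\kappa$ and $x\in U$ define
$$\psi_{x,y}(r)=\Big(1-\sum_{u:\,\dist(x,u)\le r}y_u\Big)_+,\qquad f(x,y)=\int_0^\infty\psi_{x,y}(r)\,\mathrm d(r^p),\qquad f_X(y)=\sum_{x\in X}f(x,y).$$
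Thus $f(x,y)\in[0,1]$ is the cost of assigning $x$ to the nearest unit of mass of $y$, and $\mathrm{LP}_\kappa(X)=\min_{y\in P_\kappa}f_X(y)\le\opt_\kappa(X)$ is the value of the standard LP relaxation.

\begin{definition}
Let $w\ge1$ and let $\sigma\ge1$ be an integer. A \emph{$(w,\sigma)$-rounding} for a class of finite metrics is a non-private polynomial time algorithm that, given $U$ in the class, a multiset $Y$ in $U$ and $\kappa$, returns with probability at least $1/2$ a set $C\subseteq U$ with $|C|\le\kappa+\sigma$ and $\cost_Y(C)\le w\cdot\mathrm{LP}_\kappa(Y)$.
\end{definition}

Success can be checked by solving the LP. We therefore repeat a rounding until it succeeds, and measure running time in expectation. Constants in $O(\cdot)$ may depend on $w$, and on nothing else.

\begin{theorem}[known roundings]\label{thm:round}\leavevmode
\begin{enumerate}[nosep]
\item For $p\in\{1,2\}$ there is a $(10,1)$-rounding for all metrics~\cite{CGTS,ANSW}.
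\item For $p=2$ there is a $(w,O(1))$-rounding for all metrics if $w>5$, and for Euclidean metrics if $w>4$~\cite{By1}.
\item For $p=1$ there is a $(w,O(1))$-rounding for all metrics if $w>1.9999$, and for Euclidean metrics if $w>1.71955$~\cite{By2}.
\end{enumerate}
\end{theorem}
The algorithms in items 2 and 3 bound the cost in expectation, and the number of centers with probability arbitrarily close to $1$. Markov's inequality and repetition give the form above. Item 1 alone suffices for Theorem~\ref{thm:intro1}.

\subsection{Preliminaries from differential privacy}
If one of $m$ options is drawn with probability proportional to $\exp(\eps_0\cdot\score)$, then with probability at least $1-\beta$ its score is within $\ln(m/\beta)/\eps_0$ of the maximum. If one point changes each score by at most $1$ and $\eps_0=\eps/2$, this is the $(\eps,0)$-private \emph{exponential mechanism}~\cite{MT}. We also use simple composition and the following amplification lemma.

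\begin{lemma}[cf.~\cite{GKKMS}]\label{lem:sub}
Suppose that $\Pr[\mathcal A(S\cup\{x\})\in E]\le2\Pr[\mathcal A(S)\in E]$ for all $S,x,E$. Then keeping each input point independently with probability $\eps/2$ and running $\mathcal A$ on the sample is $(\eps,0)$-private.
\end{lemma}
\begin{proof}
If $E$ has probability $P$ on $X$, then on $X\cup\{x\}$ it has probability $(1-\frac\eps2)P+\frac\eps2P'$ for some $0\le P'\le2P$. This lies between $(1-\frac\eps2)P\ge e^{-\eps}P$ and $(1+\frac\eps2)P\le e^\eps P$.
\end{proof}

\section{A Lloyd Step Followed by One Swap}\label{sec:swap}
Let $B=(b_1,\dots,b_k)\in U^k$ be arbitrary, and let $V_1,\dots,V_k$ be the partition of $X$ by nearest center in $B$. Let $\hat B=(\hat b_1,\dots,\hat b_k)$ be the result of an approximate Lloyd step, meaning that $\cost_{V_j}(\hat b_j)\le\opt_1(V_j)+\lambda$ for all $j$.

\begin{lemma}\label{lem:swap}
Let $\sigma\ge1$ be an integer, $s=\lceil3\sigma/\theta^3\rceil$ and $W=\cost_X(B)+k\lambda$. At least one of the following holds.
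\begin{enumerate}[label=(\roman*),nosep]
\item Some $C\in U^k$ that differs from $\hat B$ in at most $2s$ positions has $\cost_X(C)\le\opt_k(X)+k\lambda+90\theta W$.
\item $k>\sigma$ and $\opt_{k-\sigma}(X)\le\opt_k(X)+36\theta W$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k\le2s$ then (i) is trivial, so assume $k>2s$. Let $c_1,\dots,c_k$ be optimal centers, with clusters $X_1,\dots,X_k$, and let $D_i=\min_{i'\ne i}\dist(c_i,c_{i'})$. For $x\in X_i\cap V_j$ put
$$\rho_x=\dist(x,c_i)+\dist(x,b_j)+\dist(x,\hat b_j).$$
The $p$-th powers of each of the three terms sum over $X$ to at most $W$, so $\sum_x\rho_x^p\le9W$. Call $i$ \emph{good} if some $x\in X_i$ has $\rho_x<\theta D_i$, and \emph{bad} otherwise.

\medskip\noindent\emph{Case 1: more than $s$ indices are bad.}
Join each $i$ by an edge to one $i'\neq i$ with $\dist(c_i,c_{i'})=D_i$. Every subgraph has at most as many edges as vertices, and hence has a vertex of degree at most $2$. So the graph is $3$-colorable, and there is an independent set of at least $s/3\ge\sigma$ bad indices. Let $I$ consist of the $\sigma$ indices in this set with the smallest $\sum_{x\in X_i}\rho_x^p$. Then
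$$\sum_{i\in I}\sum_{x\in X_i}\rho_x^p\le\frac{3\sigma}s\cdot9W\le9\theta^3W.$$
Delete the centers indexed by $I$. By independence, each $x\in X_i$ with $i\in I$ still has a center within distance $\rho_x+D_i\le2\rho_x/\theta$. The cost grows by at most $4\theta^{-2}\cdot9\theta^3W$, which proves (ii).

\medskip\noindent\emph{Case 2: at most $s$ indices are bad.}
For good $i$, choose $x\in X_i$ with $\rho_x<\theta D_i$ and let $V_{\pi(i)}$ be the cell containing it. Both $b_{\pi(i)}$ and $\hat b_{\pi(i)}$ are at distance less than $\theta D_i$ from $c_i$. Call a good $i$ \emph{settled} if $\pi(i)$ is the only index $j$ with $\dist(c_i,b_j)<D_i/2$.

The open balls of radius $D_i/2$ around the $c_i$ are disjoint, so $\pi$ is injective. A settled ball contains one entry of $B$, and a good unsettled ball contains at least two. As $B$ has $k$ entries, there are no more good unsettled indices than bad ones. Hence at most $2s$ indices are not settled. Form $C$ from $\hat B$ by keeping $\hat b_{\pi(i)}$ for all settled $i$, and filling the other positions with the centers $c_i$ that are not settled.

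Fix a settled $i$ and let $j=\pi(i)$. Every $x\in X_i\triangle V_j$ has $\rho_x\ge D_i/2$. Indeed, if $x\in X_i\cap V_{j'}$ with $j'\ne j$, then $\rho_x\ge\dist(c_i,b_{j'})\ge D_i/2$. If $x\in X_{i'}\cap V_j$ with $i'\ne i$, then $\rho_x\ge\dist(c_{i'},b_j)\ge(1-\theta)D_i$. So for such $x$, the distances $\dist(x,\hat b_j)$ and $\dist(x,c_i)$ differ by at most $\theta D_i\le2\theta\rho_x$, and the smaller one is at most $\rho_x$. Writing $e(x)=\dist(x,\hat b_j)^p-\dist(x,c_i)^p$, we get $|e(x)|\le((1+2\theta)^p-1)\rho_x^p\le5\theta\rho_x^p$. Therefore
$$\sum_{x\in X_i}e(x)\le\sum_{x\in V_j}e(x)+\sum_{x\in X_i\triangle V_j}|e(x)|\le\lambda+5\theta\sum_{x\in X_i\triangle V_j}\rho_x^p.$$
A point lies in at most two of the sets $X_i\triangle V_{\pi(i)}$, so summing over settled $i$ proves (i).
\end{proof}

\section{Solving the Clustering LP Privately}\label{sec:lp}
In this section the private input is a multiset $S$ of at most $n$ points of $U$, while $B\in U^k$ and $\kappa\le k$ are public. We look for $y\in P_\kappa$ with $f_S(y)$ close to $\mathrm{LP}_\kappa(S)$, and allow an error of $O(\theta)\cdot\cost_S(B)$.

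\subsection{Splitting the cost}
For $x\in U$, let $b(x)$ be its nearest center in $B$, and let $R_x$ be the smallest element of $\mathcal R$ that is at least $\min\{1,\dist(x,B)/\theta\}$. The pair $(b(x),R_x)$ is the \emph{type} of $x$. We split the cost of $x$ at radius $R_x$, and beyond this radius we move $x$ to $b(x)$:
$$g(x,y)=R_x^{-p}\int_0^{R_x}\psi_{x,y}(r)\,\mathrm d(r^p),\qquad h(x,y)=\int_{R_x}^\infty\psi_{b(x),y}(r)\,\mathrm d(r^p).$$
Both functions take values in $[0,1]$ and are convex and piecewise linear in $y$. The function $h$ depends on $x$ only through its type.

\begin{claim}\label{clm:split}
For all $x\in U$ and $y\in P_\kappa$,
\begin{gather}
(1+\theta)^{-p}f(x,y)\le R_x^p\,g(x,y)+h(x,y)\le(1-\theta)^{-p}f(x,y),\label{eq:split}\\
g(x,y)=\max_{a\in[0,1]}\Big\{a-\sum_uy_u\big(a-\dist(x,u)^p/R_x^p\big)_+\Big\}.\label{eq:dual}
\end{gather}
\end{claim}
\begin{proof}
If $R_x=1$, the middle term of~\eqref{eq:split} equals $f(x,y)$. Otherwise $\dist(x,b(x))\le\theta r$ for all $r\ge R_x$, so $\psi_{b(x),y}(r)$ lies between $\psi_{x,y}((1+\theta)r)$ and $\psi_{x,y}((1-\theta)r)$. For $r<R_x$, the same bounds hold for $\psi_{x,y}(r)$ by monotonicity. Integrating gives~\eqref{eq:split}.

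Next, $g(x,y)=\int_0^1(\chi(t))_+\mathrm dt$, where $\chi(t)=1-\sum_{u:\,\dist(x,u)^p\le tR_x^p}y_u$. Since $\chi$ is nonincreasing, this equals $\max_{a\in[0,1]}\int_0^a\chi(t)\,\mathrm dt$, which is~\eqref{eq:dual}.
\end{proof}

Let $\mu(x)$ be $R_x^p$ times the multiplicity of $x$ in $S$, and let $M=\sum_x\mu(x)$. Since $R_x\le\max\{2\dist(x,B)/\theta,\,1/n\}$ and $R_x\le1$,
\begin{equation}\label{eq:mass}
M\le n\qquad\text{and}\qquad M\le4\theta^{-2}\cost_S(B)+1.
\end{equation}
For weights $\nu$ and a function $q$ on $U$, write $\nu(q)=\sum_x\nu(x)q(x)$ and $|\nu|=\sum_x\nu(x)$.

A noisy histogram of the types gives a public convex estimate $H(y)\ge0$ of $\sum_{x\in S}h(x,y)$. In place of $\mu$, the algorithm maintains public, strictly positive weights $\nu$. For $a\in[0,1]^U$ and $y\in P_\kappa$ define
$$q_u(x)=\big(a(x)-\dist(x,u)^p/R_x^p\big)_+,\qquad\bar q=\sum_uy_uq_u,\qquad\Gamma_\nu(y,a)=\nu(a)-\nu(\bar q)+H(y).$$
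The function $\Gamma_\nu$ is convex in $y$ and concave in $a$, so it has a saddle point. As all its terms are hinge functions, one can be computed by linear programming. At a saddle point $(y,a)$, each $a(x)$ attains the maximum in~\eqref{eq:dual}, and $y$ minimizes $\Gamma_\nu(\cdot,a)$. That is,
\begin{align}
g(x,y)&=a(x)-\bar q(x)&&\text{for all }x\in U,\label{eq:s1}\\
\textstyle\sum_uy^*_u\,\nu(q_u)&\le\nu(\bar q)+H(y^*)-H(y)&&\text{for all }y^*\in P_\kappa.\label{eq:s2}
\end{align}
Every $q_u$ takes values in $[0,1]$, and by~\eqref{eq:s1} so does $\bar q$.

\subsection{The algorithm}
Set
\begin{gather*}
\eta=\theta^3,\qquad T=\lceil\eta^{-2}\ln(nN)\rceil,\qquad J=\lceil7nT/\eta\rceil,\qquad L=\tfrac2\eta\ln(2NJ^2)+2T,\\
\tau=3L\ln\big(2(N+1)J/\beta\big)=O\big(\theta^{-7}\log^2(nN/\beta)\big).
\end{gather*}

\begin{algorithm}[htbp]
\caption{\texttt{Fractional}}
\textbf{Input:} Database $S$ in $U$, public centers $B\in U^k$, parameters $\kappa,\theta,\beta$.
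\begin{enumerate}[itemsep=1pt]
\item For each type in $B\times\mathcal R$, count the points of $S$ of that type, add Laplace noise of scale $3$, and replace a negative result by $0$. Let $H(y)$ be the sum over types $(b,R)$ of the noisy count times $\int_R^\infty\psi_{b,y}(r)\,\mathrm d(r^p)$. Set $\nu\equiv1/N$.
\item For $t=1,\dots,T$, repeat the following until phase $t$ ends.
\begin{enumerate}[nosep]
\item If $J$ draws have been made in total, or $|\nu|>J^2$, abort and output a fixed point of $P_\kappa$.
\item Deterministically compute a saddle point $(y,a)$ of $\Gamma_\nu$, with its functions $q_u$ and $\bar q$.
\item Draw $u\in U\cup\{\bot\}$ with probability proportional to $\exp(\score(u)/(3L))$, where $\score(u)=\mu(q_u)-(1+\eta)\nu(q_u)$ for $u\in U$, and $\score(\bot)=\tau+1$.
\item If $u\ne\bot$, multiply each $\nu(x)$ by $1+\eta q_u(x)$. If $u=\bot$, divide each $\nu(x)$ by $1+\eta\bar q(x)$, set $y^t=y$, and end the phase.
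\end{enumerate}
\item Output $\bar y=\frac1T\sum_ty^t$.
\end{enumerate}
\end{algorithm}

The algorithm computes at most $J$ saddle points, and so runs in polynomial time.\footnote{To keep bit lengths polynomial, round $q_u$ and $\bar q$ down to multiples of $J^{-2}$ in Steps 2(c) and 2(d). The privacy and potential arguments apply to any $[0,1]$-valued functions. Each $\mu(q)$ and $\nu(q)$ changes by at most $1$, which adds $O(k)$ to the bound of Lemma~\ref{lem:lp}.} Although there are many draws, the total effect of one point on them is small, because each selected query raises that point's weight in proportion to its effect.

\begin{lemma}\label{lem:priv}
\texttt{Fractional} satisfies the hypothesis of Lemma~\ref{lem:sub}.
\end{lemma}
\begin{proof}
Fix the noisy counts and the entire sequence of draws. They determine all weights, all saddle points, the stopping time and the output. Add a point $x$ to $S$. The density of the noisy counts grows by a factor of at most $e^{1/3}$. In each draw, $\score(u)$ grows by $R_x^pq_u(x)\in[0,q_u(x)]$ for $u\in U$, and $\score(\bot)$ is unchanged, so the normalizing sum does not decrease. Hence the probability of the sequence grows by a factor of at most $e^{Q/(3L)}$, where $Q$ is the sum of $q_u(x)$ over the draws with outcome $u\ne\bot$.

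By Step 2(a), the final value of $\nu(x)$ is at most $2J^2$. By Step 2(d), its logarithm is at least $-\ln N+\eta Q/2-\eta T$. So $Q\le L$, and the overall factor is at most $e^{2/3}<2$.
\end{proof}

\begin{lemma}\label{lem:lp}
With probability at least $1-\beta$,
$$f_S(\bar y)\le(1+O(\theta))\cdot\mathrm{LP}_\kappa(S)+O\big(\theta\cost_S(B)+k\tau\big).$$
\end{lemma}
\begin{proof}
With probability at least $1-\beta$, every draw has score within $\tau$ of the maximum, and the absolute errors of the at most $k|\mathcal R|$ counts sum to $O(k\tau)$. Assume both. Then an outcome $u\ne\bot$ has $\score(u)\ge1$, and the outcome $\bot$ implies
\begin{equation}\label{eq:stop}
\mu(q_u)\le(1+\eta)\nu(q_u)+3\tau\qquad\text{for all }u\in U.
\end{equation}

\noindent\emph{The algorithm does not abort.}
Let $\Phi=\sum_x\mu(x)\ln\nu(x)-|\nu|$. Initially $\Phi=-M\ln N-1$, and at all times $\Phi\le M\ln|\nu|-|\nu|\le M\ln n$, because $M\le n$. We use $\frac z{1+z}\le\ln(1+z)\le z$. A multiplication step increases $\Phi$ by at least
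$$\tfrac\eta{1+\eta}\mu(q_u)-\eta\nu(q_u)=\tfrac\eta{1+\eta}\score(u)\ge\eta/2.$$
The division step of phase $t$ changes $\Phi$ by at least $\frac\eta{1+\eta}e_t\ge-n$, where
$$e_t=\nu(\bar q)-(1+\eta)\mu(\bar q)$$
is evaluated just before the division. So the multiplication steps contribute at most $M\ln(nN)+1+nT\le3nT$ in total, and there are at most $6nT/\eta$ of them. Thus fewer than $J$ draws have been made whenever Step 2(a) is reached. Also $\Phi\ge-3nT$ at all times, so $|\nu|\le M\ln|\nu|+3nT\le n\sqrt{|\nu|}+3nT$. This gives $|\nu|\le n^2+6nT\le J^2$.

\medskip\noindent\emph{The cost of the output.}
Let $F(y)=\sum_x\mu(x)g(x,y)+H(y)$, let $y^*$ minimize $f_S$ on $P_\kappa$, and consider the last draw of phase $t$. By~\eqref{eq:dual}, and then by~\eqref{eq:stop} and~\eqref{eq:s2},
\begin{align*}
\mu(a)&\le\sum_x\mu(x)g(x,y^*)+\sum_uy^*_u\,\mu(q_u)\\
&\le\sum_x\mu(x)g(x,y^*)+(1+\eta)\big(\nu(\bar q)+H(y^*)-H(y^t)\big)+3k\tau.
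\end{align*}
By~\eqref{eq:s1}, $F(y^t)=\mu(a)-\mu(\bar q)+H(y^t)$. Since $H\ge0$ and $\mu(\bar q)\le M$, it follows that
\begin{align*}
F(y^t)&\le(1+\eta)F(y^*)+(1+\eta)\nu(\bar q)-\mu(\bar q)+3k\tau\\
&\le(1+\eta)F(y^*)+(1+\eta)e_t+3\eta M+3k\tau.
\end{align*}
The bounds on $\Phi$ give $\frac\eta{1+\eta}\sum_te_t\le M\ln(nN)+1\le(M+1)\eta^2T$. So the average of the $e_t$ is at most $2\eta(M+1)$, and by convexity
$$F(\bar y)\le(1+\eta)F(y^*)+7\eta(M+1)+3k\tau.$$
By~\eqref{eq:mass}, $\eta M\le4\theta\cost_S(B)+1$. Finally, for every $y$, the value $F(y)$ is within $O(k\tau)$ of $\sum_{x\in S}(R_x^pg(x,y)+h(x,y))$, so~\eqref{eq:split} completes the proof.
\end{proof}

\subsection{Rounding without the data}
A standard minimax argument (cf.~\cite{CV}) makes any rounding independent of the data. Rounding then costs no privacy.

\begin{lemma}\label{lem:list}
Given a $(w,\sigma)$-rounding and $y\in P_\kappa$, one can compute in time $\poly(n,N,1/\theta)$ a list of sets of at most $\kappa+\sigma$ centers such that, for every multiset $S$ of at most $n$ points, some $C$ in the list has $\cost_S(C)\le w(1+2\theta)(f_S(y)+1)$.
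\end{lemma}
\begin{proof}
Let $G_C(u)=\dist(u,C)^p/(f(u,y)+1/n)\in[0,n]$. Given a distribution $\omega$ on $U$, let $Y$ contain $\big\lceil\frac N\theta\cdot\frac{\omega(u)}{f(u,y)+1/n}\big\rceil$ copies of each $u$. Then $f_Y(y)\le N/\theta+N$, so on $Y$ the rounding returns $C$ with
$$\omega(G_C)\le\tfrac\theta N\cost_Y(C)\le w(1+\theta).$$
Run the Hedge algorithm~\cite{FS} with expert set $U$, answering each of its distributions $\omega$ with these gains $G_C$. Its average regret after $I$ rounds is $O(n\sqrt{\log N/I})$. Hence, after polynomially many rounds, the average of $G_C(u)$ over the sets produced is at most $w(1+2\theta)$ for every $u$. Multiply by $f(u,y)+1/n$ and sum over $u\in S$.
\end{proof}

\section{Private Clustering in Finite Metrics}\label{sec:metric}
Algorithm \texttt{Improve} prepares candidates for both cases of Lemma~\ref{lem:swap}, and selects among them.

\begin{algorithm}[htbp]
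\caption{\texttt{Improve}}
\textbf{Input:} Database $X$ in $U$, public centers $B\in U^k$, parameters $\theta,\eps,\beta$.

\textbf{Tool used:} A $(w,\sigma)$-rounding.
\begin{enumerate}[itemsep=1pt]
\item Partition $X$ into $V_1,\dots,V_k$ by nearest center in $B$. For each $j$, select $\hat b_j\in U$ by the exponential mechanism with score $-\cost_{V_j}$ and privacy parameter $\eps$.
\item Let $\mathcal L$ consist of all $k$-tuples that differ from $\hat B$ in at most $2\lceil3\sigma/\theta^3\rceil$ positions.
\item If $k>\sigma$, let $S$ contain each point of $X$ independently with probability $\eps/2$, and run \texttt{Fractional} on $S$ with $\kappa=k-\sigma$. Add to $\mathcal L$ the list that Lemma~\ref{lem:list} gives for $\bar y$.
\item Output $C\in\mathcal L$, selected by the exponential mechanism with score $-\cost_X$ and privacy parameter $\eps$.
\end{enumerate}
\end{algorithm}

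Say that a step from $B$ to $C$ has \emph{error $E$} on $X$ if at least one of the following holds:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\cost_X(C)\le\opt_k(X)+E$;
\item $\cost_X(C)\le w\cdot\opt_k(X)+E$ and $\opt_{k-1}(X)\le\opt_k(X)+E$.
\end{enumerate}

\begin{lemma}\label{lem:improve}
\texttt{Improve} is $(3\eps,0)$-private and runs in time $\poly(n,N)$ for fixed $\theta$ and a fixed rounding. With probability at least $1-4\beta$, its step has error $O(\theta\cost_X(B)+\Delta)$, where $\Delta=k\theta^{-7}\log^2(nN/\beta)/\eps$.
\end{lemma}
\begin{proof}
Step 1 is $(\eps,0)$-private because a point affects only one cell. Step 3 is $(\eps,0)$-private by Lemmas~\ref{lem:sub} and~\ref{lem:priv}, and Step 4 is an exponential mechanism. Step 2 lists $(kN)^{O(\sigma/\theta^3)}$ tuples. Each of the following four events has probability at least $1-\beta$.
\begin{itemize}[nosep]
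\item Step 1 is an approximate Lloyd step with $\lambda=\frac2\eps\ln(kN/\beta)$, so that $k\lambda=O(\Delta)$.
\item Step 4 loses at most $\frac2\eps\ln(N^k/\beta)=O(\Delta)$ against the best tuple in $\mathcal L$.
\item The conclusion of Lemma~\ref{lem:lp} holds.
\item $|\frac2\eps\cost_S(C)-\cost_X(C)|\le\theta\cost_X(C)+O(\Delta)$ for all $C\in U^k$.
\end{itemize}
For the last event, $\cost_S(C)$ is a sum of independent $[0,1]$ variables. By Bernstein's inequality, except with probability $\beta/N^k$ it deviates from its mean by at most $\theta$ times the mean plus $O(\ln(N^k/\beta)/\theta)$.

Assume all four events, let $E_0=\theta\cost_X(B)+\Delta$, and apply Lemma~\ref{lem:swap}. Case (i) gives (a) with error $O(E_0)$. In case (ii), $\opt_{k-1}(X)\le\opt_{k-\sigma}(X)\le\opt_k(X)+O(E_0)$. Using $\opt_k(X)\le\cost_X(B)$, the last event gives
$$\tfrac2\eps\mathrm{LP}_{k-\sigma}(S)\le\opt_k(X)+O(E_0)\qquad\text{and}\qquad\tfrac2\eps\,\theta\cost_S(B)=O(E_0).$$
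By Lemmas~\ref{lem:lp} and~\ref{lem:list}, some $C\in\mathcal L$ has $\frac2\eps\cost_S(C)\le w\opt_k(X)+O(E_0)$. The last event transfers this bound to $\cost_X(C)$, which gives (b).
\end{proof}

The error of a step is a small fraction of the current cost, so repeating the step removes the dependence on the starting point. Let $\ell=\lceil\log_2n\rceil+1$.

\begin{lemma}\label{lem:iter}
Let $K\ge1$ be a constant, $\Delta\ge1$, $\gamma\in(0,1]$ and $\theta\le\gamma/(4wK)$. Suppose that $\cost_X(B_0)\le n$, and that for each $t<\ell$ the step from $B_t$ to $B_{t+1}$ has error $K(\theta\cost_X(B_t)+\Delta)$. Then
$$\cost_X(B_\ell)\le(w+O(\theta))\opt_k(X)+O(\Delta).$$
If also $\opt_{k-1}(X)\ge(1+\gamma)\opt_k(X)$, then $\cost_X(B_\ell)\le(1+O(\theta))\opt_k(X)+O(\Delta/\gamma)$.
\end{lemma}
\begin{proof}
Write $\opt=\opt_k(X)$. Both (a) and (b) imply $\cost_X(B_{t+1})\le w\opt+\frac12\cost_X(B_t)+K\Delta$. So $\cost_X(B_{\ell-1})\le2w\opt+2K\Delta+1$, and the last step has error $E\le2wK\theta\opt+O(\Delta)$. This proves the first bound, and also the second if the last step satisfies (a). If it satisfies (b) and the extra hypothesis holds, then $\gamma\opt\le E\le\frac\gamma2\opt+O(\Delta)$. Hence $\opt=O(\Delta/\gamma)$, and the second bound follows from the first.
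\end{proof}

Run \texttt{Improve} $\ell$ times from an arbitrary $B_0$, with parameters $\eps/(3\ell)$ and $\beta/(4\ell)$, and with $\theta$ a small constant multiple of $\min\{\alpha,1-\phi\}$. Since $\phi^{-p}\ge2-\phi$, we may take $\gamma=1-\phi$, and we obtain the following.

\begin{theorem}\label{thm:metric}
Fix $\alpha,\phi\in(0,1)$ and a $(w,\sigma)$-rounding for all metrics. There is a polynomial time $(\eps,0)$-private algorithm for $N$-point metrics of diameter at most $1$ that, with probability at least $1-\beta$, has additive error $\poly(\frac1\alpha,\frac1{1-\phi})\cdot k\log^3(nN/\beta)/\eps$. Its multiplicative error is $1+\alpha$ on $\phi$-separated inputs and $w+\alpha$ on all inputs.
\end{theorem}

\section{Private $k$-Means and $k$-Median in Euclidean Space}\label{sec:euclid}
We need two more tools. The cost of a partition is the sum of $\opt_1$ over its parts.

\begin{theorem}[Makarychev et al.~\cite{MMR}, with the Johnson--Lindenstrauss lemma]\label{thm:jl}
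Let $X\subseteq\R^d$ have at most $n$ points. Let $G$ be an $m\times d$ matrix of independent $\mathcal N(0,1/m)$ entries, for a suitable $m=O(\theta^{-2}\log(n/(\theta\beta)))$. With probability at least $1-\beta$, we have $\|Gx\|\le2\|x\|$ for all $x\in X$, and $G$ preserves the cost of every partition of $X$ into at most $k$ parts up to a factor $1\pm\theta$.
\end{theorem}

\begin{theorem}[Bassily et al.~\cite{BST}; see {\cite[Theorem~5.1]{She}}]\label{thm:bst}
There is a polynomial time $(\eps,\delta)$-private algorithm that, given at most $n$ points $Y\subseteq\BBB(0,1)$, returns with probability at least $1-\beta$ a center $c$ with $\cost_Y(c)\le\opt_1(Y)+\frac{\sqrt d}\eps\polylog(n,\frac1\beta,\frac1\delta)$.
\end{theorem}
This is private convex minimization of the $4$-Lipschitz loss $\|c-x\|^p$. We pad $Y$ to size $n$ with records of zero loss, so that adding a point amounts to replacing a record.

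Let $\mathcal K$ be the ball of radius $1/2$ around the origin in $\R^m$. For $B\in\mathcal K^k$ we define a finite set $U(B)\subseteq\mathcal K$ that contains $B$. For each $b\in B$ and $r\in\mathcal R$, take the points of the grid $b+\frac{\theta r}{\sqrt m}\mathbb Z^m$ within distance $2r$ of $b$, and project them onto $\mathcal K$. The grid cells of these points lie in a ball of radius $3r$, whose volume is $(O(r/\sqrt m))^m$. Hence $|U(B)|\le k|\mathcal R|\cdot(O(1/\theta))^m$, and the set can be listed by a search of each grid starting from $b$.

For $z\in\mathcal K$, let $\tilde z$ be its nearest point in $U(B)$. The smallest $r\in\mathcal R$ with $r\ge\dist(z,B)$ is at most $2\dist(z,B)+1/n$. The corresponding grid has a point within $\theta r/2$ of $z$, and projection does not increase this distance. Thus
\begin{equation}\label{eq:net}
\|z-\tilde z\|\le\theta\big(\dist(z,B)+1/n\big).
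\end{equation}

\begin{algorithm}[htbp]
\caption{\texttt{Private-Scheme}}
\textbf{Input:} Database $X$ in $\BBB(0,1)$, parameters $\theta,\eps,\delta,\beta$.

\textbf{Tool used:} A $(w,\sigma)$-rounding for Euclidean metrics.
\begin{enumerate}[itemsep=1pt]
\item Draw $G$ as in Theorem~\ref{thm:jl}, with failure probability $\beta/3$. Let $z(x)$ be the projection of $Gx/4$ onto $\mathcal K$, and let $Z=\{z(x):x\in X\}$. Let $B_0=(0,\dots,0)$.
\item For $t=0,\dots,\ell-1$, move each point of $Z$ to its nearest point in $U(B_t)$, obtaining $\tilde Z$. Run \texttt{Improve} on $\tilde Z$ and $B_t$ in the metric $U(B_t)$, with parameters $\theta,\frac\eps{6\ell},\frac\beta{12\ell}$, obtaining $B_{t+1}$.
\item Partition $X$ according to the center of $B_\ell$ nearest to $z(x)$. Apply Theorem~\ref{thm:bst} to each part with parameters $\frac\eps2,\delta,\frac\beta{3k}$, and output the resulting $k$ centers.
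\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $p\in\{1,2\}$, $\alpha,\phi\in(0,1)$ and a $(w,\sigma)$-rounding for Euclidean metrics. Let $\xi=\min\{\alpha,1-\phi\}$ and
$$\Delta^*=\frac{k\Lambda^p}\eps\Big(\sqrt d\cdot\polylog\big(n,\tfrac1\beta,\tfrac1\delta\big)+O\big(\xi^{-14}\log^3\tfrac n\beta\big)\Big).$$
There is an $(\eps,\delta)$-differentially private algorithm, running in time $\poly(n,d,1/\beta)$, that for every database $X$ of at most $n$ points in $\BBB(0,\Lambda)$ returns $k$ centers $C$ such that, with probability at least $1-\beta$,
$$\cost_X(C)\le\begin{cases}(1+\alpha)\cdot\opt_k(X)+\Delta^*&\text{if $X$ is $\phi$-separated,}\\(w+\alpha)\cdot\opt_k(X)+\Delta^*&\text{in all cases.}\end{cases}$$
\end{theorem}

\begin{proof}
Rescale so that $\Lambda=1$, and run \texttt{Private-Scheme} with $\theta$ a sufficiently small constant multiple of $\xi$. In Steps 2 and 3, each input point is mapped to a single point or part, by a rule that depends only on $G$ and on earlier private outputs. By composition, Step 2 is $(\eps/2,0)$-private and Step 3 is $(\eps/2,\delta)$-private. Each metric has $\log|U(B_t)|=O(\theta^{-3}\log(n/\beta))$. So the running time is polynomial, and Lemma~\ref{lem:improve} applies with
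$$\Delta=O\big(k\theta^{-13}\log^3(n/\beta)/\eps\big).$$
All subroutines succeed with probability at least $1-\beta$, and we assume that they do. In particular $z(x)=Gx/4$ for all $x\in X$.

We first transfer the guarantee of each step from $\tilde Z$ to $Z$. Fix $t$ and write $B=B_t$ and $A=\cost_Z(B)\ge\opt_k(Z)$. Optima for $Z$ allow centers anywhere in $\R^m$, whereas optima for $\tilde Z$ use centers in $U(B)$. For $a,b\ge0$ we have $(a+\theta b)^p\le(1+\theta)a^p+2\theta b^p$. Together with~\eqref{eq:net}, this gives for every $C$
\begin{equation}\label{eq:snap}
\cost_Z(C)\le(1+\theta)\cost_{\tilde Z}(C)+4\theta(A+1),
\end{equation}
and the same inequality with $Z$ and $\tilde Z$ exchanged. In particular, $\cost_{\tilde Z}(B)=O(A+1)$.

Optimal centers for $Z$ may be taken in $\mathcal K$. If $z$ is served by such a center $c$, then $\dist(c,B)\le\|z-c\|+\dist(z,B)$, and so by~\eqref{eq:net}
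$$\|\tilde z-\tilde c\|\le\|z-c\|+\theta\big(\|z-c\|+2\dist(z,B)+2/n\big).$$
Hence $\opt_k(\tilde Z)\le\opt_k(Z)+O(\theta)(A+1)$. By Lemma~\ref{lem:improve}, the step has error $O(\theta A+\Delta)$ on $\tilde Z$. Apply~\eqref{eq:snap} to $B_{t+1}$ and, in case (b), also to the optimal $k-1$ centers of $\tilde Z$. These have cost $O(A+\Delta)$ on $\tilde Z$, so the step has error $O(\theta A+\Delta)$ on $Z$ as well.

Let $\gamma=(1-\phi)/2$. If $X$ is $\phi$-separated, then Theorem~\ref{thm:jl} and $\theta\le\gamma/4$ give
$$\opt_{k-1}(Z)\ge\tfrac{1-\theta}{1+\theta}(1+2\gamma)\opt_k(Z)\ge(1+\gamma)\opt_k(Z).$$
The proof of Lemma~\ref{lem:iter} does not use finiteness of the metric. It therefore yields $\cost_Z(B_\ell)\le(v+O(\theta))\opt_k(Z)+O(\Delta/\gamma)$, with $v=1$ if $X$ is $\phi$-separated and $v=w$ otherwise.

By Theorem~\ref{thm:jl}, the partition of $X$ in Step 3 has cost at most $4^p\cost_Z(B_\ell)/(1-\theta)$, and $4^p\opt_k(Z)\le(1+\theta)\opt_k(X)$. So this partition has cost at most $(v+O(\theta))\opt_k(X)+O(\Delta/\gamma)$. Theorem~\ref{thm:bst} adds $\frac{\sqrt d}\eps\polylog(n,\frac1\beta,\frac1\delta)$ for each of the $k$ parts.
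\end{proof}

Substituting the Euclidean roundings of Theorem~\ref{thm:round} gives the following.

\begin{corollary}\label{cor:worst}
In Theorem~\ref{thm:main}, the multiplicative error on arbitrary inputs can be taken to be $4+\alpha$ for $k$-means and $1.72$ for $k$-median.
\end{corollary}

Finally, we show that some multiplicative loss is unavoidable, however strong the separation is.

\begin{claim}\label{clm:hard}
Fix $\phi\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm finds, with probability $2/3$, centers of cost at most $\opt_2(X)+n^{0.99}\poly(d)$ for every $\phi$-separated $2$-means instance $X$ in the unit ball.
\end{claim}
\begin{proof}
We reduce from Max-Cut. Let $v_1,\dots,v_m$ be the rows of a signed incidence matrix of a graph on $m\ge2$ vertices, so that $\|\sum_{i\in I}v_i\|^2=\mathrm{cut}(I)$. Let $a=1/(4m)$ and $Q=\lceil16m^4/\phi^2\rceil$. Take the points $(0,v_i)$, together with $Q$ copies of each of $(a,0)$ and $(-a,0)$. The centers $(\pm a,0)$ have cost at most $m^2$, while serving both of these locations by one center costs at least $2Qa^2\ge2m^2/\phi^2$. So the instance is $\phi$-separated, and any solution within $1/Q$ of the optimum separates the two locations.

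The partition that joins $I$ to $(a,0)$, and the other vertices to $(-a,0)$, has cost
$$\sum_x\|x\|^2-\big(Q^2a^2+\mathrm{cut}(I)\big)\Big(\frac1{Q+|I|}+\frac1{Q+m-|I|}\Big).$$
Using $\frac{Q^2}{Q+j}=Q-j+\frac{j^2}{Q+j}$, this is within $\frac1{16Q}$ of $\sum_x\|x\|^2-a^2(2Q-m)-2\,\mathrm{cut}(I)/Q$. Thus a solution within $1/Q$ of the optimum reveals a maximum cut. Scale the instance by $1/m$, and duplicate every point polynomially many times, so that this gap exceeds $n^{0.99}\poly(d)$.
\end{proof}

\section{Discussion and Open Problems}
For separated instances, one algorithm now attains the non-private approximation guarantee together with the additive error that privacy requires, up to logarithmic factors. Three questions remain.

First, our worst-case guarantee applies to algorithms analyzed against the standard LP with a constant surplus of centers. It does not reach the ratio $3+\ln2+\alpha$ of~\cite{Spec}, whose surplus is logarithmic. Is there a fully black-box reduction, as in~\cite{GKM}, with additive error $\tilde O(k\sqrt d/\eps)$?

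Second, the exponent of our running time depends on $\alpha$ and $\phi$, as it does in~\cite{ABS}, and the algorithm is far less practical than that of~\cite{SSS}. Can the exponent be made an absolute constant?

Third, the construction of~\cite{SSS} extends to the local model. Ours relies on the exponential mechanism, and we do not know a locally private PTAS for separated instances whose additive error is nearly linear in $k$.

\end{document}
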